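\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\N}{\mathsf N}
\newcommand{\TV}{D_{\mathsf{TV}}}
\newcommand{\CPI}{C_{\mathsf{PI}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\result}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

\title{Sampling the $\Phi^4_3$ field in polylogarithmic time per degree of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a high-accuracy sampler for the $\Phi^4_3$ measure, the basic interacting field theory in three dimensions. Fix any coupling, mass and volume. On a lattice with $d$ sites, we sample a full configuration to total variation error $\eps$ in $d\polylog(d/\eps)$ operations, so the continuum limit causes no critical slowing down. For the continuum measure itself, we sample the Fourier modes up to frequency $K$ in $K^3\polylog(K/\eps)$ operations. Both bounds match the size of the output up to polylogarithmic factors. The continuum measure is singular with respect to the free field, and its perturbation series diverges. We nevertheless correct a Gaussian proposal by rejection sampling, one wavelet coefficient at a time, using bounded unbiased estimators built from random Feynman diagrams.
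\end{abstract}

\section{Introduction}

A high-accuracy sampler reaches error $\eps$ at a cost polylogarithmic in $1/\eps$. Chen, Chewi, Rakhlin and Zhang~\cite{CCRZ} obtain such samplers by removing the time discretization of a diffusion. They propose a Gaussian path and correct it by rejection sampling, reading the path at only a few random times.

In many applications the dimension is also a product of discretization. The target is a random field, and $d$ counts the points of a grid. To approximate the field within $\eps$, one takes $d$ polynomial in $1/\eps$. A high-accuracy sampler for the grid is then a low-accuracy sampler for the field, however few gradients it evaluates.

This paper asks whether rejection sampling can remove the cost of the spatial discretization as well. We show that it can for the $\Phi^4_3$ measure, a target that has no density with respect to its Gaussian reference.

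\subsection{Background}

\paragraph{The $\Phi^4_3$ measure.}
On a three-dimensional torus of side $L$, discretized with mesh $a$, the target is
\[
\pi(d\phi)\propto\exp\Bigl(-\int \tfrac12|\nabla\phi|^2+\tfrac\lambda4\phi^4+\tfrac12(1+\mu+c_a)\phi^2\Bigr)\,d\phi ,\qquad d=(L/a)^3 .
\]
The counterterm $c_a$ tends to $-\infty$ as $a\to0$, and it is tuned so that a non-Gaussian limit exists. The construction of this limit, begun in~\cite{GJ}, is a landmark of mathematical physics. Lattice field theories are also the problem for which Hamiltonian Monte Carlo was invented~\cite{DKPR}. As $a\to0$, the correlation length diverges in lattice units, and standard Markov chains need a growing number of sweeps. This is called \emph{critical slowing down}.

\paragraph{What general-purpose samplers give.}
The measure $\pi$ is far from log-concave, but it satisfies a log-Sobolev inequality uniformly in $a$~\cite{BD}. For fixed $L$, its condition number is $\kappa\gtrsim a^{-2}\asymp d^{2/3}$, and one gradient costs $d$ operations. Even if we overlook their smoothness and convexity hypotheses, the query bounds $\widetilde O(\kappa d^{1/5})$ of~\cite{CCLZ} and $\widetilde O(\kappa^{2/3}d^{1/3})$ of~\cite{CCRZ} would give times $d^{28/15}$ and $d^{16/9}$. An ideal $\sqrt\kappa$-query method would give $d^{4/3}$. Any method that evaluates a single gradient pays $\Omega(d)$, even if only one observable is wanted.

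\paragraph{Why reweighting the free field fails.}
The continuum measure is singular with respect to the Gaussian free field~\cite{BG}, so there is no density ratio to estimate. Finite-dimensional marginals do have densities. However, these densities are partition functions over all the remaining modes, and the perturbation series of the model diverges~\cite{dCR}.

\subsection{Contributions}

The following results hold for every fixed $\lambda>0$, $\mu\in\R$ and $L\in\mathbb N$. No smallness of the coupling is assumed.

\result{\textbf{Result 1} (Theorem~\ref{thm:main}). A full configuration of the lattice $\Phi^4_3$ measure can be sampled to total variation error $\eps$ in $d\polylog(d/\eps)$ operations. Its Fourier modes up to frequency $K$ can be sampled in $K^3\polylog(d/\eps)$ operations.}

The second bound depends on the dimension only through $\log d$. We can therefore take the mesh polynomially small in $\eps$ at almost no cost.

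\result{\textbf{Result 2} (Theorem~\ref{thm:cont}). The Fourier modes of the continuum $\Phi^4_3$ measure up to frequency $K$ can be sampled to total variation error $\eps$ in $K^3\polylog(K/\eps)$ operations.}

There are order $K^3$ such modes, so the bounds are optimal up to polylogarithmic factors. To our knowledge, no near-linear bound for the lattice model and no subpolynomial bound in $1/\eps$ for the continuum model were known, even at weak coupling.

We expand the field in wavelets and treat the scale as time. The proof has three parts.
\begin{enumerate}
\item \emph{Diagrams are sampled rather than summed.} At frequency $s$, the conditional law of one coefficient is approximately a Gaussian tilted by a sum of Feynman diagrams. Accuracy $\eps$ calls for diagrams of order about $\log(d/\eps)$, which are too many to enumerate. Rejection sampling only needs a bounded unbiased estimator of their sum. A minimum spanning tree inequality supplies one as soon as $s\ge\polylog(d/\eps)$. Logarithmic divergences are absorbed by this threshold, so the algorithm never has to cancel them.
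\item \emph{The divergent series is accurate on a box.} If all coefficients are restricted to a box of polylogarithmic width, the truncated series is correct pointwise. Gaussian domination shows that the box carries nearly all the mass.
\item \emph{The strongly coupled modes are few.} Only polylogarithmically many coefficients lie below the threshold. We run a Markov chain on their marginal law. Since we can evaluate this law only on the box, the chain needs a warm start. We obtain one by running the first two parts at a lower precision.
\end{enumerate}

The results have limits. The exponent of the polylogarithm is universal but very large, so the algorithm is not practical as written. The cost is polynomial, rather than linear, in the volume $L^3$ and in the Poincar\'e constant. In particular, we make no claim about the limit $L\to\infty$ at the critical mass. The error $\eps$ is positive, and exact sampling remains open.

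\subsection{Related work}

\paragraph{Rejection sampling with unbiased estimators.}
We use first-order rejection sampling (FORS)~\cite{CCDR}, and we take from~\cite{CCRZ} the idea of applying it to an object that is never generated in full. The Poisson coin behind it goes back to exact simulation of diffusions~\cite{BR}; see~\cite{BJL} for recent multivariate results. Noisy acceptance tests appeared in lattice field theory in~\cite{KK}.

\paragraph{Dimension dependence.}
For well-conditioned log-concave targets, $d^{o(1)}$ gradient queries suffice~\cite{OAI} and $\polylog(d)$ queries do not~\cite{ZS}. We count all operations, and we use the explicit form of the potential.

\paragraph{Multiscale samplers.}
Fourier acceleration~\cite{Bat} and multigrid Monte Carlo~\cite{GS} were designed to reduce critical slowing down. The closest work in design is~\cite{MOBM}, which generates $\phi^4$ fields from coarse to fine wavelet scales with learned conditional laws; see also~\cite{Sin}. We know of no end-to-end guarantee for these methods on $\Phi^4_3$.

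\paragraph{Constructive field theory and diagrammatic Monte Carlo.}
Expansions in phase cells are due to~\cite{GJ,BF}, and cumulant expansions under small-field restrictions to~\cite{Ben}. Our tree inequality is a form of power counting by ordered scales~\cite{Hepp}. Random diagrams are used to estimate perturbative quantities in~\cite{PS,Bor}, and random trees are used for weakly interacting fermions in~\cite{Ferm}. For convergence of lattice approximations, see~\cite{HM} and its references. We prove the crude rate that we need.

\subsection{AI usage}

The results and text of this paper were produced by an AI system, starting from~\cite{CCRZ}.

\section{Preliminaries}

Let $L\in\mathbb N$, $a\in\{\frac12,\frac14,\dots\}$ and $\Lambda=a\Z^3/L\Z^3$. Write $\int f=a^3\sum_{x\in\Lambda}f(x)$ and $\langle f,g\rangle=\int fg$. Kernels, densities on $\Lambda$, and gradients on $\R^\Lambda$ refer to this integral. Let $|x|$ be the Euclidean distance from $x$ to $0$ in the torus, and set
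\[
\rho(x)=a+|x| .
\]
For $p\in\Lambda^*=\frac{2\pi}L\Z^3\cap(-\frac\pi a,\frac\pi a]^3$, let $\hat f(p)=\int f(x)e^{-ip\cdot x}$. The lattice operator $-\Delta$ has symbol $\omega(p)=4a^{-2}\sum_k\sin^2(ap_k/2)$, and $\frac4{\pi^2}|p|^2\le\omega(p)\le|p|^2$. Set $G=(1-\Delta)^{-1}$, so that $\hat G=1/(1+\omega)$.

\paragraph{Cost model and notation.}
One operation is a real arithmetic operation, a comparison, an elementary function evaluation, a memory access, or a uniform, Gaussian or Poisson draw. The letters $c,C$ denote positive universal constants, and $\gamma$ is the standard Gaussian measure in any dimension. The Poincar\'e constant $\CPI(\nu)$ is the least constant such that $\operatorname{Var}_\nu F\le\CPI(\nu)\,\E_\nu\|\nabla F\|^2$ for all smooth $F$.

\subsection{The lattice $\Phi^4_3$ measure}

For $\lambda>0$ and $\mu\in\R$, define $\pi=\pi_a\propto e^{-V}\,\N(0,G)$, where
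\[
V(\phi)=\int\frac\lambda4\phi^4+\frac{\mu+c_a}2\phi^2,\qquad c_a=-3\lambda G(0)+6\lambda^2\int G(x)^3 .
\]
Let $\pi_a^K$ be the law of $(\hat\phi(p))_{|p|\le K}$. For $K=6/a$, these modes determine $\phi$. We use two known facts about the model.

\begin{theorem}[{Uniform isoperimetry; \cite[Theorem 1.1 and the discussion after it]{BD}}]\label{thm:BD}
For all $L,\lambda,\mu$, the measures $\pi_a$ satisfy a log-Sobolev inequality uniformly in $a$. In particular, $\overline C_{\mathsf{PI}}:=\sup_a\CPI(\pi_a)<\infty$.
\end{theorem}

\begin{theorem}[Gaussian domination; \cite{FSS}]\label{thm:FSS}
If $\int f=0$, then $\E_\pi e^{\langle f,\phi\rangle}\le\exp(\frac12\langle f,(-\Delta)^{-1}f\rangle)$.
\end{theorem}

The second theorem applies because the number $L/a$ of sites per side is even.

\subsection{FORS and the proximal sampler}

Let $\mathsf Q$ be a law and $\mathcal E$ a set with $\mathsf Q(\mathcal E)\ge\frac12$. Suppose that for $x\in\mathcal E$ we can draw independent variables $Y^{(k)}\in[-1,1]$ with mean $u(x)$. A round of FORS draws $x\sim\mathsf Q$ and $J\sim\mathsf{Poisson}(2)$. It rejects if $x\notin\mathcal E$, and otherwise accepts with probability $\prod_{k\le J}(1-Y^{(k)})/2$. The mean of this product is $e^{-1-u(x)}\ge e^{-2}$, which gives the following.

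\begin{lemma}[FORS; \cite{CCDR}]\label{lem:fors}
The first accepted point has law proportional to $1_{\mathcal E}\,e^{-u}\,\mathsf Q$. With probability $1-\delta$, it is found within $O(\log(2/\delta))$ draws.
\end{lemma}

For a law $\nu$ on $\R^m$, let $z\sim\nu$ and $y\mid z\sim\N(z,hI)$. The kernel $\mathsf T$ of the proximal sampler draws $y$ given $z$, and then resamples $z$ given $y$.

\begin{theorem}[{\cite[Theorem 4]{CCSW}}]\label{thm:prox}
If $\nu$ has a smooth positive density, then $\chi^2(\nu_0\mathsf T^k\,\|\,\nu)\le(1+h/\CPI(\nu))^{-2k}\,\chi^2(\nu_0\,\|\,\nu)$.
\end{theorem}

\section{Sampling the fine scales}\label{sec:fine}

The precision is controlled by one parameter. A \emph{level} is an integer
\[
\ell\ge C_0+L+\lambda+|\mu|+\CPI(\pi)+\log(2d),
\]
where $C_0$ is a large universal constant. We use inequalities such as $C\ell^2\le\ell^3$ without comment.

\subsection{Proposal}

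\paragraph{A wavelet frame.}
We use a Meyer-type construction. Let $\vartheta(t)=0$ for $t\le1$, $\vartheta(t)=1$ for $t\ge2$, and $\vartheta(t)=(1+e^{1/(t-1)-1/(2-t)})^{-1}$ in between. Put $\Theta(p)=\cos(\frac\pi2\vartheta(|p|))$ and $\Theta^\perp(p)=\sin(\frac\pi2\vartheta(|p|))$. For dyadic $s\in\{1,2,\dots,1/a\}$, define
\[
\chi_1=\Theta,\qquad \chi_s(p)=\Theta(p/s)\,\Theta^\perp(2p/s)\quad(1<s<1/a),\qquad\chi_{1/a}(p)=\Theta^\perp(2ap).
\]
For $y\in s^{-1}\Z^3/L\Z^3$, define the real function $f_{s,y}$ by
\begin{equation}\label{eq:frame}
\hat f_{s,y}(p)=s^{-3/2}\,\chi_s(p)\,\hat G(p)^{1/2}\,e^{-ip\cdot y}.
\end{equation}
List these functions as $f_1,\dots,f_n$ in lexicographic order of $(s,y)$, and let $s_i,y_i$ be the scale and center of $f_i$. Let $n(M)$ count the functions of scale at most $M$. Then $n(M)\le2(ML)^3$ and $n\le2d\le e^\ell$. For $z\in\R^n$, set
\[
\psi_i=\psi_i(z)=\sum_{k\le i}z_kf_k,\qquad G_i=\sum_{k>i}f_k\otimes f_k .
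\]
A real number $s\ge1$ \emph{separates at $i$} if $s_k\le s$ for $k\le i$ and $s_k\ge s$ for $k>i$. Thus $s_i$ separates at $i$, and every $M\ge1$ separates at $n(M)$.

\begin{lemma}[Frame bounds]\label{lem:frame}
We have $G_0=G$ and $|f_{s,y}(x)|\le C\sqrt s\,e^{-c\sqrt{s|x-y|}}$. For dyadic $R<1/a$, the symbol of $G_{n(R)}$ is $(1-\Theta(p/R)^2)\hat G(p)$. If $s$ separates at $i$, then, with $\rho=\rho(x-x')$,
\begin{equation}\label{eq:kernel}
\|\psi_i\|_\infty\le C\sqrt s\,\max_{k\le i}|z_k|,\qquad|(G-G_i)(x,x')|\le Cs,\qquad|G_i(x,x')|\le\frac{C}{\rho\,(1+s\rho)^3}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:impl}. We lift the target to the coefficients:
\[
\bP(dz)\propto e^{-V(\psi_n(z))}\,\gamma(dz).
\]
Since $G_0=G$, the field $\psi_n$ has law $\pi$ under $\bP$. The \emph{box} is the set where every coordinate lies in $[-\ell^2,\ell^2]$. Let $\bP^\ell$ be $\bP$ conditioned on the box. A subscript $m$ on these measures denotes the marginal of $z_{\le m}$.

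\paragraph{Truncated potentials.}
For $\zeta\sim\N(0,G_i)$, define polynomials $U_{i,j}$ by an identity of formal power series in $\tau$, and truncate at order $\ell$:
\begin{equation}\label{eq:formal}
\E\,e^{-\tau V(\psi+\zeta)}=\exp\Bigl(-\sum_{j\ge1}\tau^jU_{i,j}(\psi)\Bigr),\qquad U_i=\sum_{j\le\ell}U_{i,j}.
\end{equation}
Thus $(-1)^{j-1}j!\,U_{i,j}(\psi)$ is the $j$th cumulant of $V(\psi+\zeta)$, and $U_n=V$.

A \emph{diagram} $\Gamma\in\mathcal D_j$ gives each vertex $v\in\{1,\dots,j\}$ two or four labelled legs, and matches some of the legs in pairs, called edges. No edge joins a vertex to itself, and the resulting multigraph is connected. Unmatched legs are \emph{free}. Wick ordering with respect to $G_i$ gives $V=\int(\frac\lambda4{:}\phi^4{:}+\frac12r_i\,{:}\phi^2{:})+\text{const}$, where
\[
r_i(x)=\mu+6\lambda^2\int G^3-3\lambda\,(G-G_i)(x,x).
\]
Let $c_v=\lambda/4$ at a quartic vertex and $c_v=r_i(x_v)/2$ at a quadratic one. The diagram formula for Gaussian cumulants states that, up to a constant independent of $\psi$,
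\[
U_{i,j}(\psi)=\sum_{\Gamma\in\mathcal D_j}I_\Gamma(\psi),\qquad I_\Gamma(\psi)=\int_{\Lambda^j}F_\Gamma(x;\psi),
\]
\[
F_\Gamma(x;\psi)=\frac{(-1)^{j-1}}{j!}\prod_vc_v\prod_{\text{edges }uv}G_i(x_u,x_v)\prod_{\text{free legs, at }v}\psi(x_v).
\]

\paragraph{FORS instantiation.}
Define a symmetric density $q$ on $\Lambda$ as follows. Choose a dyadic radius $R\in[a,2L]$ uniformly, and then a uniform point of $\{x\in\Lambda:|x|_\infty\le R\}$. There are at most $\ell$ radii, so
\begin{equation}\label{eq:q}
q(x)\ge c\,\ell^{-1}\rho(x)^{-3}.
\end{equation}
Given fields $\psi,\psi'$ and a point $x_0$, generate $Y_j$ in three steps.
\begin{enumerate}
\item Give each of $j$ vertices two or four legs by fair coins, and draw a uniform map from the legs to themselves. If the map is an involution that defines a diagram $\Gamma$, with its fixed points as free legs, continue. Otherwise set $Y_j=0$. Each diagram has a known probability $P_\Gamma\ge2^{-j}(4j)^{-4j}$.
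\item Draw a uniform tree $T$ on $\{0,\dots,j\}$. Place vertex $0$ at $x_0$, and give the edges independent increments with density $q$. By Cayley's formula, $(x_1,\dots,x_j)$ has density
\[
Q(x)=(j+1)^{-(j-1)}\sum_T\prod_{uv\in T}q(x_u-x_v).
\]
\item Set $Y_j=\bigl(F_\Gamma(x;\psi')-F_\Gamma(x;\psi)\bigr)/\bigl(P_\Gamma\,Q(x)\bigr)$. At each quadratic vertex $v$, replace $\int G^3$ in both terms by $G(\xi_v)^3/q(\xi_v)$, with independent $\xi_v\sim q$.
\end{enumerate}
By construction, $Y=\sum_{j\le\ell}Y_j$ has mean $U_i(\psi')-U_i(\psi)$.

\subsection{Analysis}

Call $\psi,\psi'$ \emph{$s$-close at $x_0$} if
\[
\|\psi\|_\infty,\ \|\psi'\|_\infty\le\ell^3\sqrt s,\qquad|\psi'(x)-\psi(x)|\le\ell^3\sqrt s\,\bigl(s\rho(x-x_0)\bigr)^{-3}\quad\text{for all }x.
\]
We need two examples.
\begin{itemize}
\item[(a)] If $z_{<i}$ is in the box and $|t|\le\ell^2$, then $\psi_{i-1}$ and $\psi_{i-1}+tf_i$ are $s_i$-close at $y_i$. This follows from Lemma~\ref{lem:frame}.
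\item[(b)] If $s\ge64$, both fields are bounded by $\ell^3\sqrt s$, and $\|\psi'-\psi\|_\infty\le s^{-3}$, then they are $s$-close at $0$. This holds because $\rho\le2\ell$.
\end{itemize}

\begin{proposition}[The estimator is bounded]\label{prop:est}
Let $s\ge\ell^{40}$ separate at $i$, and let $\psi,\psi'$ be $s$-close at $x_0$. For $1\le j\le\ell$,
\[
|Y_j|\le s^{-j/2}\quad\text{surely},\qquad\sum_{\Gamma\in\mathcal D_j}|I_\Gamma(\psi')-I_\Gamma(\psi)|\le s^{-j/2}.
\]
In particular, $|Y|\le\frac12$.
\end{proposition}

When the fields are given by coefficients in the box, one draw of $Y$ costs $\ell^C$ operations (Appendix~\ref{app:impl}). If $\|\psi\|_\infty\le\ell^3\sqrt s$, we may cut the segment from $0$ to $\psi$ into $\lfloor s^4\rfloor$ equal pieces and use (b). This gives
\begin{equation}\label{eq:osc}
\sum_{\Gamma\in\mathcal D_j}|I_\Gamma(\psi)-I_\Gamma(0)|\le s^{4-j/2}.
\end{equation}

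On the box, $\bP_i^\ell$ is proportional to $Z_i\,\gamma$, where
\[
Z_i(z_{\le i})=\int_{[-\ell^2,\ell^2]^{n-i}}e^{-V(\psi_n)}\,\gamma(dz_{>i}).
\]

\begin{proposition}[The truncation is accurate]\label{prop:rem}
If $i\ge n(\ell^{40})$ and $z_{\le i}$ is in the box, then $|\log Z_i(z_{\le i})+U_i(\psi_i)|\le e^{-2\ell}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:fine}. To draw $z_i$ given $z_{<i}$, we run FORS with $\mathsf Q=\gamma$, $\mathcal E=[-\ell^2,\ell^2]$, and the estimator of $U_i(\psi_{i-1}+tf_i)-U_i(\psi_{i-1})$. Every FORS call at level $\ell$ is stopped after $C\ell$ draws, in which case it returns $0$.

\begin{theorem}[Sampling the fine scales]\label{thm:fine}
Let $n(\ell^{40})\le m\le m'\le n$, and let $z_{\le m}$ be in the box. Drawing $z_{m+1},\dots,z_{m'}$ in this way takes $(m'-m)\ell^C$ operations. The result is within $Ce^{-\ell}$ in total variation of the conditional law under $\bP^\ell$.
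\end{theorem}

\begin{proof}
By (a) and Proposition~\ref{prop:est}, Lemma~\ref{lem:fors} applies. Up to an error $Ce^{-2\ell}$ from stopping and rounding, $z_i$ has law proportional to $e^{-U_i(\psi_i)}\gamma$ on $[-\ell^2,\ell^2]$. By Proposition~\ref{prop:rem}, this is within $Ce^{-2\ell}$ of the true conditional law, which is proportional to $Z_i\gamma$. There are at most $e^\ell$ steps.
\end{proof}

\section{Sampling at arbitrary coupling}\label{sec:coarse}

It remains to sample the coarse coefficients, for which perturbation theory gives no information. The next lemma, proved in Appendix~\ref{app:tools}, transfers Gaussian domination and the Poincar\'e inequality to the coefficients.

\begin{lemma}[A priori bounds]\label{lem:apriori}
For every level $\ell$ and every $M\ge1$,
\[
\bP(\|z\|_\infty>\ell^2/2)\le e^{-\ell},\qquad\CPI(\bP_{n(M)})\le1+37M^2\,\CPI(\pi).
\]
\end{lemma}

\subsection{Proposal}

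At level $\ell$, we can simulate the proximal sampler for $\bP_{n(\ell^{40})}$ outside a set of stationary mass about $e^{-\ell}$. A Gaussian initialization is not known to be warm enough to avoid this set. We therefore use two levels. Let $\ell_0$ be the least level with $\ell_0\ge2\log(1/\eps)$, and put
\[
M_0=\ell_0^{40},\qquad\ell_1=M_0^5,\qquad M=\ell_1^{40},\qquad m=n(M),\qquad h=M^{-8}.
\]

\paragraph{Algorithm 1.}
\begin{enumerate}
\item \emph{Warm start, at level $\ell_0$.} Draw the first $n(M_0)$ coefficients from $\gamma$ conditioned on the box. Extend them to $z\in\R^m$ by Theorem~\ref{thm:fine}.
\item \emph{Mixing, at level $\ell=\ell_1$.} Repeat the following $M^{12}$ times. Draw $y\sim\N(z,hI)$. If $\|z\|_\infty>\ell^2/2$ or $\|y-z\|_\infty>\ell\sqrt h$, keep $z$. Otherwise replace $z$ by the output of FORS with
\[
\mathsf Q_y=\N\Bigl(\frac y{1+h},\frac h{1+h}I\Bigr),\qquad\mathcal E_y=\{z':\|z'\|_\infty\le\ell^2,\ \|z'-y\|_\infty\le\ell\sqrt h\},
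\]
and the estimator of $U_m(\psi_m(z'))-U_m(\psi_m(z))$.
\item \emph{Refinement, at level $\ell_1$.} Draw any remaining coefficients of scale at most $2K$ by Theorem~\ref{thm:fine}. Return $\sum_iz_i\hat f_i(p)$ for $|p|\le K$.
\end{enumerate}

\subsection{Analysis}

\begin{theorem}[High-accuracy sampling of lattice $\Phi^4_3$]\label{thm:main}
For all $a,L,\lambda,\mu$, all $K\ge1$ and all $\eps\in(0,\frac12]$, the output of Algorithm 1 is within $\eps$ of $\pi_a^K$ in total variation. On every execution, the number of operations is at most
\[
\min\{K^3,d\}\,\bigl(L+\lambda+|\mu|+\CPI(\pi_a)+\log(d/\eps)\bigr)^C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:coarse}. Together with Theorem~\ref{thm:BD}, this gives Result 1. For a full configuration, take $K=6/a$ and apply an inverse fast Fourier transform.

\section{The continuum measure}\label{sec:cont}

Let $X_a=\bigl((1+\omega(p))^{1/2}\hat\phi(p)\bigr)_{|p|\le K}$ with $\phi\sim\pi_a$, and put $D=K+L+\lambda+|\mu|+\overline C_{\mathsf{PI}}$.

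\begin{proposition}[Comparison of lattices]\label{prop:rate}
If $a\le D^{-C}$, then $\TV(\operatorname{law}X_a,\operatorname{law}X_{a/2})\le a^c$.
\end{proposition}

The proof is in Appendix~\ref{app:cont}. It is the only place where the exact coefficient of the logarithmic counterterm matters.

\begin{theorem}[High-accuracy sampling of $\Phi^4_3$]\label{thm:cont}
As $a\to0$, the laws $\pi_a^K$ converge weakly to a law $\pi_0^K$, the corresponding marginal of the continuum $\Phi^4_3$ measure. For $K\ge1$ and $\eps\in(0,\frac12]$, one can sample $\pi_0^K$ to total variation error $\eps$ in
\[
K^3\,\bigl(L+\lambda+|\mu|+\overline C_{\mathsf{PI}}+\log(K/\eps)\bigr)^C
\]
operations.
\end{theorem}

\begin{proof}
Sum Proposition~\ref{prop:rate} over dyadic meshes. The vectors $X_a$ converge in total variation to some $X_0$, with error at most $Ca^c$. Since $\omega(p)\to|p|^2$, the laws $\pi_a^K$ converge weakly to the law of $((1+|p|^2)^{-1/2}X_0(p))_{|p|\le K}$.

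Choose a dyadic $a\asymp(\eps/D)^C$, so that $X_a$ is within $\eps/2$ of $X_0$. Sample $X_a$ to error $\eps/2$ by Theorem~\ref{thm:main}, and multiply its entries by $(1+|p|^2)^{-1/2}$. The cost follows from $\log d=O(\log(D/\eps))$.
\end{proof}

\appendix

\section{Implementation}\label{app:impl}

\subsection{Proof of Lemma~\ref{lem:frame}}

\paragraph{Covariances.}
On the support of $\Theta(2p/s)$ we have $\Theta(p/s)=1$. Hence $\chi_s^2=\Theta(p/s)^2-\Theta(2p/s)^2$ for $1<s<1/a$. It follows that $\sum_{s\le R}\chi_s^2=\Theta(p/R)^2$ for dyadic $R<1/a$, and that $\sum_s\chi_s^2=1$.

The sum of $e^{i(p-p')\cdot y}$ over the centers at scale $s$ is $(sL)^3$ if $p-p'\in2\pi s\Z^3$, and zero otherwise. For $p,p'\in\Lambda^*$ in the support of $\chi_s$, the first case forces $p=p'$. Thus $\sum_yf_{s,y}\otimes f_{s,y}$ has symbol $\chi_s^2\hat G$. This identifies $G_0$ and $G_{n(R)}$.

\paragraph{Decay.}
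The function $\sigma_s=\chi_s\hat G^{1/2}$ is smooth on $\R^3/\frac{2\pi}a\Z^3$, and $1+|p|\asymp s$ on its support. For complex $p'$ with $|p'-p|\le c(1+|p|)$, we have $|\omega(p')-\omega(p)|\le\frac12(1+\omega(p))$. So $\hat G^{1/2}$ is analytic and $O(1/s)$ on this ball. The cutoffs $\Theta,\Theta^\perp$ belong to the Gevrey class of order two, as does $e^{-1/t}1_{t>0}$. The Cauchy estimates and the Leibniz rule give
\[
|\partial^k\sigma_s|\le C^{k+1}(k!)^2s^{-1-k}
\]
in each coordinate direction.

For $x\in a\Z^3$, put $H_s(x)=s^{-3/2}(2\pi)^{-3}\int\sigma_s(p)e^{ip\cdot x}\,dp$. Integrating by parts $k=\lfloor c\sqrt{s|x|}\rfloor$ times gives $|H_s(x)|\le C\sqrt s\,e^{-c\sqrt{s|x|}}$. For every multiple $L'$ of $a$, Poisson summation gives
\begin{equation}\label{eq:poisson}
s^{-3/2}(L')^{-3}\sum_{p\in\frac{2\pi}{L'}\Z^3\cap(-\frac\pi a,\frac\pi a]^3}\sigma_s(p)\,e^{ip\cdot x}=\sum_{k\in\Z^3}H_s(x+L'k).
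\end{equation}
For $L'=L$, the left side is $f_{s,0}(x)$. Since $sL\ge1$, the bound on $f_{s,y}$ follows.

Summing over the centers at a scale $u\le1/a$ gives
\[
\sum_y|f_{u,y}(x)|\le C\sqrt u,\qquad\sum_y|f_{u,y}(x)f_{u,y}(x')|\le Cu\,(1+u\rho)^{-5}.
\]
The first two bounds in \eqref{eq:kernel} follow by summing over dyadic $u\le s$. The third follows by summing over $u\ge s$, because $\sum_uu\rho\,(1+u\rho)^{-2}\le C$. \qed

\subsection{Evaluating the estimator}

Let $N\ge\ell$, and take $L'=CN^2/s$ in \eqref{eq:poisson}, with $CN^2$ an integer. The left side has $O(N^6)$ nonzero terms. For $|x|_\infty\le L'/2$ it equals $H_s(x)$ up to $e^{-2N}$, and for other $x$ we have $|H_s(x)|\le e^{-2N}$.

At each of the at most $\ell$ scales, only $O(N^6)$ centers and periodic images are within distance $L'$ of a given point. For coefficients in the box, we can therefore evaluate $\psi_i(x)$, $G_i(x,x')$ and $G(x)$ to error $e^{-N}$ in $N^C$ operations.

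The tree $T$ is drawn from its Pr\"ufer code, and $Q(x)$ is computed by the matrix-tree theorem. The variable $Y_j$ is a polynomial of degree $O(\ell)$ in values of $\psi,\psi',G_i,G$. These values are at most $e^{O(\ell)}$, and the absolute coefficients sum to at most $e^{O(\ell^2)}$. Taking $N=\ell^3$ therefore computes $Y$ to error $e^{-\ell^2}$ in $\ell^C$ operations. This changes the law of a stopped FORS call by at most $C\ell e^{-\ell^2}\le e^{-2\ell}$.

\section{Technical tools}\label{app:tools}

\subsection{A spanning tree inequality}

For a multigraph and a vertex set $S$, let $e(S)$ count the edges with both ends in $S$.

\begin{lemma}\label{lem:tree}
Let $\Gamma$ be a multigraph on $\{1,\dots,j\}$, and let $x_1,\dots,x_j\in\Lambda$. Give each pair $e=uv$ the length $|e|=|x_u-x_v|$. Let $T$ be a minimum spanning tree of the complete graph, and let $g$ be positive and nonincreasing.
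\begin{itemize}
\item[(i)] If $g\ge1$ and $e(S)\le\theta(|S|-1)$ for all nonempty $S$, then $\prod_{e\in\Gamma}g(|e|)\le\prod_{e\in T}g(|e|)^\theta$.
\item[(ii)] If $g\le1$ and $\Gamma$ is connected, then $\prod_{e\in\Gamma}g(|e|)\le\prod_{e\in T}g(|e|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $R\in\R$. Join all pairs of length at most $R$, and let $k$ be the number of components. By Kruskal's algorithm, $T$ has $j-k$ edges of length at most $R$ and $k-1$ longer edges.

In case (i), the edges of $\Gamma$ of length at most $R$ lie inside components, so there are at most $\theta(j-k)$ of them. In case (ii), at least $k-1$ edges of $\Gamma$ join different components, and these are longer than $R$. Integrate these counting inequalities over the level sets of $|\log g|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:apriori}}

Write $\phi=\psi_n$. Under $\gamma$, we have $\E[z_i\phi]=f_i$. Gaussian regression gives
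\begin{equation}\label{eq:regress}
z_i=\langle G^{-1}f_i,\phi\rangle+\xi_i,\qquad\langle f_i,G^{-1}f_i\rangle\le1,
\end{equation}
where $\xi$ is a centered Gaussian vector, independent of $\phi$, with covariance at most $I$. The density of $\bP$ with respect to $\gamma$ depends only on $\phi$. Hence \eqref{eq:regress} also holds under $\bP$, with $\phi\sim\pi$ and the same independent $\xi$.

The symbol of $G-G_{n(M)}$ is at most $\hat G$ and vanishes for $|p|>6M$. Therefore
\[
\sum_{i\le n(M)}\langle G^{-1}f_i,\phi\rangle^2\le37M^2\langle\phi,\phi\rangle .
\]
The Poincar\'e constant scales by at most the squared norm under linear maps, and it is subadditive under convolution. This proves the second claim.

If $s_i\ge2$, then $\hat f_i$ is supported in $|p|\ge1$, where $1+\omega\le4\omega$. By Theorem~\ref{thm:FSS} and \eqref{eq:regress}, $\E_\bP e^{tz_i}\le e^{5t^2/2}$ for all real $t$. If $s_i=1$, then $z_i$ is symmetric, and its law has Poincar\'e constant $O(\ell)$ by the second claim. Exponential concentration then gives $\bP(|z_i|>t)\le Ce^{-ct/\sqrt\ell}$.

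In both cases, $\bP(|z_i|>\ell^2/2)\le Ce^{-c\ell^{3/2}}$. A union bound over $n\le e^\ell$ indices proves the first claim. \qed

\section{Proofs from Section~\ref{sec:fine}}\label{app:fine}

\subsection{Proof of Proposition~\ref{prop:est}}

Diagrams without free legs do not depend on the field, so let $\Gamma$ have a free leg. For every nonempty vertex set $S$,
\begin{equation}\label{eq:count}
e(S)\le2|S|-1 .
\end{equation}
Indeed, $e(S)\ge2|S|$ would force every leg in $S$ to be matched inside $S$. By connectivity, $S$ would then be the whole diagram, and there would be no free leg. Since single vertices carry no edges, \eqref{eq:count} implies $e(S)\le3(|S|-1)$.

Put $g_+=1+1/(s\rho)$ and $g_-=(1+s\rho)^{-3}$. By \eqref{eq:kernel}, $|G_i|\le Cs\,g_+g_-$. Apply Lemma~\ref{lem:tree}(i) to $g_+$ with $\theta=3$, and Lemma~\ref{lem:tree}(ii) to $g_-$. Since $g_+^3g_-=(s\rho)^{-3}=:w$, the minimum spanning tree $T$ satisfies
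\[
\prod_{uv\in\Gamma}(g_+g_-)(x_u-x_v)\le\prod_{uv\in T}w(x_u-x_v).
\]
Suppose that $\Gamma$ has $k$ free legs. Changing them from $\psi$ to $\psi'$ one at a time gives
\[
\Bigl|\prod\psi'(x_v)-\prod\psi(x_v)\Bigr|\le4\,(\ell^3\sqrt s)^k\sum_{v=1}^jw(x_v-x_0).
\]

Now collect the prefactors by vertex. Each leg, matched or free, contributes at most $\ell^3\sqrt s$. By \eqref{eq:kernel} with $i=0$, $s=1$, and by \eqref{eq:q}, we have $|G|^3/q\le C\ell$. So $r_i$ and its randomized version are both at most $C\ell^3s$ in absolute value. A vertex of either type, together with its legs, thus contributes at most $\ell^{13}s^2$.

Adding an edge $0v$ to $T$ gives a different tree on $\{0,\dots,j\}$ for each $v$. Also, $w\le C\ell s^{-3}q$ by \eqref{eq:q}. Hence
\[
|F_\Gamma(x;\psi')-F_\Gamma(x;\psi)|\le4\,(\ell^{13}s^2)^j\,(C\ell s^{-3})^j\,(j+1)^{j-1}\,Q(x).
\]
Since $1/P_\Gamma\le(C\ell^4)^j$, the right side is at most $(\ell^{20}/s)^jP_\Gamma Q(x)\le s^{-j/2}P_\Gamma Q(x)$. This bounds $Y_j$. Integrating over $x$ and summing over $\Gamma$ gives the second bound. \qed

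\subsection{Proof of Proposition~\ref{prop:rem}}

Write $b=\ell^2$. We claim that if $s_i\ge\ell^{40}$ and $z_{<i}$ is in the box, then $\psi=\psi_{i-1}$ satisfies
\begin{equation}\label{eq:step}
\Bigl|\log\int_{-b}^be^{-U_i(\psi+tf_i)}\,\gamma(dt)+U_{i-1}(\psi)\Bigr|\le e^{-3\ell}.
\end{equation}
We have $Z_n=e^{-U_n(\psi_n)}$, $Z_{i-1}=\int_{-b}^bZ_i\,\gamma(dz_i)$ and $n\le e^\ell$. So the proposition follows from \eqref{eq:step} by backward induction.

To prove the claim, put $\eta=s_i^{-1/2}\le\ell^{-20}$ and $\delta_j(t)=U_{i,j}(\psi+tf_i)-U_{i,j}(\psi)$ for $j\le\ell$. This is a polynomial of degree at most $4j$. By Proposition~\ref{prop:est}, $|\delta_j|\le\eta^j$ on $[-b,b]$. The extremal property of Chebyshev polynomials gives $|\delta_j(t)|\le\eta^j(2|t|/b)^{4j}\le\eta^j|t|^{4j}$ outside this interval. Expand
\[
\exp\Bigl(-\sum_{j\le\ell}\tau^j\delta_j(t)\Bigr)=\sum_{k\ge0}\tau^ke_k(t).
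\]
The integer $k$ has at most $2^k$ compositions. So $|e_k(t)|\le(2\eta)^k$ on $[-b,b]$, and $|e_k(t)|\le(2\eta)^k|t|^{4k}$ outside. For $t\sim\gamma$, we also have $\E[|t|^{4\ell};|t|>b]\le e^{-\ell^3}$.

Consider the polynomial $\Pi(\tau)=\sum_{k\le\ell}\tau^k\,\E e_k(t)$. The preceding bounds give $|\E e_k|\le2(2\eta)^k$ for $k\le\ell$, and
\begin{equation}\label{eq:one}
\Bigl|\Pi(1)-\int_{-b}^be^{-U_i(\psi+tf_i)+U_i(\psi)}\,\gamma(dt)\Bigr|\le2(2\eta)^{\ell+1}+2e^{-\ell^3}.
\end{equation}
On the complex disc $|\tau|\le1/(10\eta)$ we have $|\Pi-1|\le\frac12$. Thus $\log\Pi$ is analytic there and bounded by $1$.

Since $G_{i-1}=G_i+f_i\otimes f_i$, definition \eqref{eq:formal} gives the identity of formal power series
\[
\E\exp\Bigl(-\sum_j\tau^jU_{i,j}(\psi+tf_i)\Bigr)=\exp\Bigl(-\sum_j\tau^jU_{i-1,j}(\psi)\Bigr).
\]
So the Taylor polynomial of $\log\Pi$ of degree $\ell$ is $\sum_{j\le\ell}\tau^j\bigl(U_{i,j}(\psi)-U_{i-1,j}(\psi)\bigr)$. The Cauchy estimates yield
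\begin{equation}\label{eq:two}
|\log\Pi(1)-U_i(\psi)+U_{i-1}(\psi)|\le2(10\eta)^{\ell+1}.
\end{equation}
Since $\Pi(1)\ge\frac12$, the bounds \eqref{eq:one} and \eqref{eq:two} imply \eqref{eq:step}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:coarse}

\paragraph{Step 1: the warm start.}
Let $m_0=n(M_0)$. Define a law $\nu$ on $\R^m$ as follows. Draw $z_{\le m_0}$ from $\gamma$ conditioned on the level-$\ell_0$ box, and extend it by the exact conditional law under $\bP^{\ell_0}$. By Theorem~\ref{thm:fine}, the output of the first stage is within $Ce^{-\ell_0}$ of $\nu$.

The density of $\nu$ with respect to $\bP^{\ell_0}_m$ is at most $\sup Z_{m_0}/\inf Z_{m_0}$, with both extrema over the box. By Proposition~\ref{prop:rem} and \eqref{eq:osc} with $s=M_0$, this ratio is at most $\exp(4M_0^{7/2}+1)$. Lemma~\ref{lem:apriori} gives $\bP^{\ell_0}\le2\bP$. Therefore
\begin{equation}\label{eq:warm}
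\nu\le e^{M_0^4}\,\bP_m .
\end{equation}

\paragraph{Step 2: one transition.}
Let $\ell=\ell_1$. Let $\mathsf T$ be the proximal sampler for $\bP_m$, and let $\widehat{\mathsf T}$ be the implemented kernel. We claim that
\begin{equation}\label{eq:kern}
\int\TV(\widehat{\mathsf T}_z,\mathsf T_z)\,\bP_m(dz)\le Ce^{-\ell}.
\end{equation}
Draw a full coefficient vector $z\sim\bP$, and then $y\sim\N(z_{\le m},hI)$. Let $\mathcal A$ be the event that $z$ is in the box and $\|y-z_{\le m}\|_\infty\le\ell\sqrt h$. By Lemma~\ref{lem:apriori} and Gaussian tails, with probability at least $1-2e^{-\ell}$ the event $\mathcal A$ holds and both tests in the algorithm pass.

In particular, the laws of $z_{\le m}$ given $y$, and given $y$ and $\mathcal A$, are within $Ce^{-\ell}$ on average over $y$. The latter law is proportional to $1_{\mathcal E_y}Z_m\,\mathsf Q_y$. By Proposition~\ref{prop:rem}, it is within $Ce^{-2\ell}$ of the law proportional to $1_{\mathcal E_y}e^{-U_m(\psi_m)}\mathsf Q_y$.

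It remains to check that FORS samples this last law when the tests pass. The mean of $\mathsf Q_y$ is then within $h\ell^2\le\sqrt h$ of $y$ in each coordinate, and $\|y\|_\infty\le\ell^2/2+1$. So $\mathsf Q_y(\mathcal E_y)\ge\frac12$. For $z'\in\mathcal E_y$, \eqref{eq:kernel} gives
\[
\|\psi_m(z')-\psi_m(z)\|_\infty\le C\ell\sqrt{Mh}\le M^{-3}.
\]
By example (b), the two fields are $M$-close. Proposition~\ref{prop:est} and Lemma~\ref{lem:fors} now give \eqref{eq:kern}.

\paragraph{Step 3: mixing.}
Let $N=M^{12}$. The bound \eqref{eq:warm} is preserved by $\mathsf T$. Replacing one transition at a time and using \eqref{eq:kern},
\[
\TV(\nu\widehat{\mathsf T}^N,\nu\mathsf T^N)\le CNe^{M_0^4-\ell_1}\le e^{-\ell_0},
\]
because $\ell_1=M_0^5$ and $N$ is polynomial in $M_0$. By Lemma~\ref{lem:apriori}, $\CPI(\bP_m)\le M^3$. Theorem~\ref{thm:prox} gives
\[
\chi^2(\nu\mathsf T^N\,\|\,\bP_m)\le e^{M_0^4}(1+M^{-11})^{-2N}\le e^{-2\ell_0}.
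\]
Hence the output of the second stage is within $Ce^{-\ell_0}$ of $\bP_m$.

\paragraph{Step 4: refinement and cost.}
We have $\TV(\bP,\bP^{\ell_1})\le e^{-\ell_1}$. By Theorem~\ref{thm:fine}, the final coefficients are within $Ce^{-\ell_0}\le\eps$ of their law under $\bP$. If $s>2K$, then $\chi_s$ vanishes on $|p|\le K$. So these coefficients determine the required modes.

The first two stages cost $\ell_0^C$, since $\ell_1$, $M$ and $m$ are polynomial in $\ell_0$. The third stage draws at most $n(2K)\le\min\{16K^3L^3,2d\}$ coefficients, at cost $\ell_1^C$ each. By \eqref{eq:frame}, the modes are obtained with one fast Fourier transform per scale. The total is $\min\{K^3,d\}\,\ell_0^C$. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:cont}

Let $\ell$ be the least integer that is a level for both meshes. Let $M$ be the least power of two with $M\ge\max\{\ell^{40},2K\}$, and put $m=n(M)$. Then $M\le C(D+\log(1/a))^{40}$. By enlarging the constant in the hypothesis $a\le D^{-C}$, we may assume that $M$ is below any fixed positive power of $1/a$.

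Both lattices have the same coefficients $z\in\R^m$. By \eqref{eq:frame}, $X_a$ and $X_{a/2}$ are the same linear function of $z$. Primes will denote objects on the finer lattice. By Lemma~\ref{lem:apriori} and Proposition~\ref{prop:rem}, and since $e^{-\ell}\le a$, it suffices to prove that on the box
\begin{equation}\label{eq:goal}
\bigl|[U_m(\psi)-U_m(0)]-[U_m'(\psi')-U_m'(0)]\bigr|\le M^Ca^c,\qquad\psi=\psi_m(z),\quad\psi'=\psi_m'(z).
\end{equation}

Give a diagram with $j_4$ quartic and $j_2$ quadratic vertices the \emph{weight} $j_4+2j_2$. Let $S_k$ be the sum of $I_\Gamma(\psi)$ over the diagrams of weight $k$ that have a free leg. We will show that
\begin{equation}\label{eq:order}
|S_k-S_k'|\le M^{Ck}a^{1/20}\qquad(k\le\ell).
\end{equation}
This implies \eqref{eq:goal}, as follows. A diagram of weight above $k_0$ has more than $k_0/2$ vertices. By \eqref{eq:osc}, such diagrams contribute at most $2M^{4-k_0/4}$ to either bracket. Take $k_0=\lfloor c_1\log(1/a)/\log M\rfloor\le\ell$, with $c_1$ small. Then \eqref{eq:order} sums over $k\le k_0$ to at most $Ca^{1/40}$, and the remaining diagrams contribute at most $M^5a^{c_1/4}$.

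Below, write $H=G_m$, $B=G-H$ and $g=1+1/\rho$. Both kernels are translation invariant, and $|B|\le CM$. The mass $r=r_m$ is constant.

\paragraph{Step 1: absorbing sunsets.}
A \emph{sunset} is a pair of quartic vertices joined by three edges. Distinct sunsets are disjoint, and \eqref{eq:count} rules out four parallel edges. Regard each sunset as a two-legged vertex with kernel $H(x-x')^3$.

There are $j_4!/((j_4-2t)!\,t!\,2^t)$ ways to choose $t$ disjoint pairs, and $4\cdot4\cdot3!=96$ ways to form a sunset on each pair. After summing over assignments of vertex types, a diagram carries the factor $-(-1)^{j_4+j_2}/(j_4!\,j_2!)$. Thus sunsets act as a third vertex type with coefficient $-\frac{96}2(\frac\lambda4)^2H^3=-3\lambda^2H^3$ and weight two.

Merge this type with the quadratic vertices by the binomial theorem. Then $S_k$ becomes the same sum over \emph{sunset-free} diagrams of weight $k$, with multiplication by $r$ replaced by the convolution operator $\Sigma$ with symbol
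\[
\hat\Sigma(p)=\mu-3\lambda B(0)+6\lambda^2\int\bigl[G^3-(G-B)^3\cos(p\cdot x)\bigr].
\]
By \eqref{eq:kernel}, $|\hat\Sigma|\le M^2$.

\paragraph{Step 2: comparing the symbols.}
Choose dyadic numbers $R\asymp a^{-1/4}$ and $R_1\asymp a^{-1/2}$. Since $|\omega(p)-|p|^2|\le Ca^2|p|^4$, we have $|\hat G-\hat G'|\le Ca^2$ on $\Lambda^*$. We claim that
\begin{equation}\label{eq:sigma}
|\hat\Sigma(p)-\hat\Sigma'(p)|\le M^Ca^{1/4}\qquad(|p|\le2R).
\end{equation}
For $|u|\le Cg(x)$, the derivative of $u^3-(u-B(x))^3\cos(p\cdot x)$ in $u$ is bounded by
\[
C\bigl(g^2\min\{1,R|x|\}+Mg+M^2\bigr)\le C(R+M^2)\,g .
\]
By \eqref{eq:kernel}, $\int g\,|G_{n(R_1)}|\le C/R_1$. So on either lattice, replacing $G$ by $G-G_{n(R_1)}$ in the integral, with $B$ unchanged, costs at most $M^Ca^{1/4}$.

The new integrand is a trigonometric polynomial with frequencies at most $6R_1+2R<2\pi/a$. Its integral over the finer lattice therefore equals its integral over $\Lambda$. On $\Lambda$, the two versions of $G-G_{n(R_1)}$, and of $B$, differ by at most $CR_1^3a^2\le Ca^{1/2}$. Since $\int(g+M)^2\le M^C$, this proves \eqref{eq:sigma}.

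\paragraph{Step 3: bounding sunset-free diagrams.}
A diagram without quartic vertices has value proportional to $\langle\psi,\Sigma(H\Sigma)^t\psi\rangle$. This is a sum over $|p|\le2M$, and Step 2 compares it term by term.

In any other diagram, integrate out the chains of quadratic vertices. What remains is an integral over the positions of the quartic vertices, with three kinds of factors:
\begin{itemize}
\item \emph{direct edges} $H$;
\item \emph{dressed edges} $H(\Sigma H)^t$ with $t\ge1$, which may be loops;
\item \emph{legs} $(H\Sigma)^t\psi$ with $t\ge0$.
\end{itemize}
Measure direct edges in the norm $\|f\|_*=\sup|f|/g^{6/5}$, and the other factors in the supremum norm. We have $\|H\|_*\le C$. A dressed edge has symbol at most $M^{2t}\hat G^2$, and hence norm at most $CM^{2t}$. A leg has frequencies at most $2M$ and norm at most $M^{2t+C}$.

The direct edges have multiplicity at most two and satisfy \eqref{eq:count}. So they satisfy $e(S)\le\frac52(|S|-1)$. Lemma~\ref{lem:tree}(i) bounds the product of $g^{6/5}$ over the direct edges by $\sum_T\prod_{e\in T}g^3$. Since $\int g^3\le C\ell^3$, the integral of the diagram is at most $M^{Ck}$ times the product of the norms of its factors. This multilinear bound holds on either lattice, for arbitrary factors.

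\paragraph{Step 4: comparing the diagrams.}
On both lattices, replace each direct edge by $H-G_{n(R)}$, and delete the frequencies $|p|>2R$ from each dressed edge. By \eqref{eq:kernel}, $\|G_{n(R)}\|_*\le CR^{-1/5}$. A dressed edge changes by at most $CM^{2t}/R$. By Step 3, the diagram changes by at most $M^{Ck}a^{1/20}$.

The integrand now has frequencies at most $8R<2\pi/a$ in each variable. Both integrals may therefore be taken over $\Lambda$. By \eqref{eq:frame}, \eqref{eq:sigma} and $|\hat G-\hat G'|\le Ca^2$, corresponding factors differ in supremum norm by at most
\[
M^{C(t+1)}\bigl(a^{1/4}+R^3a^2\bigr).
\]
The supremum norm dominates $\|\cdot\|_*$. Changing one factor at a time and using Step 3, the two truncated integrals differ by at most $M^{Ck}a^{1/4}$.

There are at most $M^{Ck}$ diagrams of weight $k$, and their coefficients are at most $M^{Ck}$. Summing over them gives \eqref{eq:order}. \qed

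\end{document}
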